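# On the Infinite-Depth Limit of Input-Connected Deep Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep Gaussian processes become pathological as layers are added. The standard remedy, due to Neal and to Duvenaud et al., feeds the input to every layer. This was recently shown to keep distinct inputs from merging, but it has remained open whether it produces a well-behaved random function at infinite depth. We answer this question for every finite width and input dimension, for a class of kernels containing the squared exponential, rational quadratic and differentiable Matérn kernels. The finite-dimensional laws always converge, and the sign of one explicit exponent $\lambda$ determines the nature of the limit. If $\lambda<0$, the network converges, together with its derivatives, to a function with as many continuous derivatives as a single layer. If $\lambda=0$, the limit is measurable but not Hölder continuous. If $\lambda>0$, it has no measurable version, and noiseless data cannot determine its value at a new input. Input connections cure the rank degeneracy of the Jacobian exactly when $\lambda<0$.

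## 1 Introduction

A deep Gaussian process (DGP) is a prior obtained by composing independent Gaussian random functions (Damianou and Lawrence, 2013). Adding layers can make this prior worse. Duvenaud et al. (2014) observed that one singular value comes to dominate the Jacobian, so that the representation locally retains a single degree of freedom. Dunlop et al. (2018) proved that, for long lengthscales, the outputs at different inputs merge. Kozdoba and Mannor (2026) found the exact threshold for this collapse with the squared exponential kernel.

Following Neal (1996), Duvenaud et al. proposed giving every layer the original input as an extra argument, and supported the proposal with simulations. Dunlop et al. (2018, Remark 5) noted that their proof of collapse breaks down for this architecture. Perlino et al. (2026) then proved that the outputs at two distinct inputs are separated at a positive fraction of the layers. To our knowledge, this is the strongest guarantee available. However, separation is compatible both with smooth functions and with pure noise, so the original question remains:

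> *Does connecting every layer to the input yield a regular, non-degenerate random function at infinite depth?*

**Our Contributions.** The answer is yes exactly when the Lyapunov exponent $\lambda$ of the hidden-to-hidden Jacobians is negative. This exponent does not depend on the strength of the input connections.

- For $\lambda<0$, we prove convergence in function space and identify its exponential rate (Theorem 1). The limit has full support and is an embedding at sufficient width. For the squared exponential kernel, it is $C^\infty$ but nowhere analytic.
- For $\lambda>0$, we prove that the limit contains irreducible noise. For $\lambda=0$, we find the limit law of its increments (Theorem 2).
- We prove that the Jacobian stays well conditioned if and only if $\lambda<0$ (Theorem 3). In particular, the remedy fails at unit amplitude and unit lengthscales for every width of at least two.

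## 2 Input-Connected Deep Gaussian Processes

**Notation and convention.** Inputs lie in $\mathbb R^d$ and layers have width $m$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\langle u\rangle=1+|u|$. The vectors $g,g'$ are independent standard Gaussians in $\mathbb R^m$, and $K$ is an arbitrary closed ball of $\mathbb R^d$. For a random variable $X$ and any $p>0$, we set $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. A *version* of a process is any process with the same finite-dimensional laws. Constants $C$ may change from line to line.

### 2.1 Preliminaries

Let $(\eta_t)_{t\in\mathbb Z}$ be i.i.d. random maps $\mathbb R^{m+d}\to\mathbb R^m$. Their coordinates are independent centered Gaussian fields with covariance $\rho(|y-y'|^2)$. Fix an invertible $m\times m$ matrix $\Lambda$ and call $\xi_t=\Lambda\eta_t$ the $t$-th layer. The input-connected DGP of depth $n$ is

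$$f_n(x)=\xi_n\big(f_{n-1}(x),\,x\big).\tag{1}$$

> **Assumption 1.** There are an integer $k\ge1$, a number $\epsilon_0\in(0,1]$ and a probability measure $\nu$ on $(0,\infty)$ such that
> $$\rho(r)=\int e^{-\tau r/2}\,\nu(d\tau),\qquad \int\tau\,d\nu=1,\qquad\int\tau^{k+\epsilon_0}\,d\nu<\infty .$$
> The initial function $f_0:\mathbb R^d\to\mathbb R^m$ is deterministic and $C^k$.

Assumption 1 is in force throughout. It gives the layers $C^k$ paths. The squared exponential (SE) kernel is the case $\nu=\delta_1$. Rational quadratic kernels and Matérn kernels of smoothness greater than $k$ are also covered.

Layers with amplitude $\sigma$ and hidden lengthscales $w_1,\dots,w_m$ reduce to (1) by rescaling coordinates, with $\Lambda=\mathrm{diag}(\sigma/w_i)$. The input lengthscales are absorbed in $x$. Our results are governed by

$$\lambda=\mathbb E\log|\Lambda g| .\tag{2}$$

For $a\le b$, let $\Phi_{a,b}(u;x)$ be the result of passing the hidden state $u$ through layers $a+1,\dots,b$ with input $x$. Put
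$$f_{a,b}(x)=\Phi_{a,b}(f_0(x);x),\qquad \tilde f_n=f_{-n,0}.$$
The random functions $\tilde f_n$ and $f_n$ have the same law. The first adds new layers at the bottom of the network, which makes almost sure convergence possible (Diaconis and Freedman, 1999).

### 2.2 Warm-up with Finitely Many Inputs

At a single input, every layer outputs a vector with law $\gamma=\mathcal N(0,\Lambda\Lambda^\top)$. Now pass two hidden states through the same layers, with inputs at distance $h\ge0$. Given the past, their next difference is Gaussian. Their squared distance is therefore a Markov chain with the law of

$$Q_{t+1}=\zeta_{t+1}\,\psi(Q_t+h^2),\qquad \psi=2(1-\rho),\tag{3}$$

where the $\zeta_t$ are independent copies of $|\Lambda g|^2$. The function $\psi$ is increasing, with $\psi(0)=0$, $\psi'(0)=1$, $\psi(\infty)=2$, and $\psi(r)<r$ for $r>0$.

On a finite set of distinct inputs, the input connection bounds the Gram matrix from below, which gives ergodicity.

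> **Proposition 1 (Finite-Dimensional Limit).** Let $x_1,\dots,x_M$ be distinct. There is $a\in(0,1]$ such that, from any initial law, $(f_n(x_i))_{i\le M}$ is within total variation distance $(1-a^{Mm/2})^n$ of a unique stationary law. This law has an everywhere positive density.

The proof is in Appendix A. The stationary laws are consistent, so they define a process $f_\infty$ indexed by $\mathbb R^d$. No threshold appears in Proposition 1. It appears when we ask what kind of function $f_\infty$ is.

## 3 Regularity of the Infinite-Depth Limit

### 3.1 The Limit under a Negative Exponent

When $\lambda<0$, the network forgets an infinitesimal perturbation of one hidden state at one input. Convergence in function space requires more, because it must exclude exceptional states and inputs that depend on the layers. Our main technical result shows that there are none.

> **Proposition 2 (Uniform Contraction).** Suppose $\lambda<0$, and set
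> $$W_{a,b}(u,x)=\|D_u\Phi_{a,b}(u;x)\|\,\frac{\langle\Phi_{a,b}(u;x)\rangle}{\langle u\rangle},\qquad W_{a,b}=\sup_{u\in\mathbb R^m,\ x\in K}W_{a,b}(u,x).$$
> For every $\epsilon>0$ there are $p,C>0$ such that $\|W_{0,n}\|_p\le Ce^{(\lambda+\epsilon)n}$ for all $n$.

The proof is in Appendix B. It yields our first main result.

> **Theorem 1 (Smooth Limit).** Suppose $\lambda<0$. Then $f_\infty$ has a version $F$ with $C^k$ paths, which does not depend on $f_0$ and has the following properties.
>
> *i)* Almost surely, $\tilde f_n\to F$ in $C^k(K)$. Let $E_n=\sup_K|\tilde f_n-F|$. For every $\epsilon>0$ there are $p,C>0$ with $\|E_n\|_p\le Ce^{(\lambda+\epsilon)n}$. Moreover, $n^{-1}\log E_n\to\lambda$ in probability.
>
> *ii)* The law of $F$ has full support in $C(K;\mathbb R^m)$. If $k\ge2$ and $m>2d$, then $F$ is almost surely an injective immersion.
>
> *iii)* For the SE kernel, $F$ is almost surely $C^\infty$ and analytic on no nonempty open set.

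The proof is in Appendix C. By part *ii)*, an infinitely deep network of width $2d+1$ is bi-Lipschitz on every ball. Part *iii)* shows that depth still leaves a trace, since with the SE kernel and $f_0=0$ every finite-depth network is an entire function.

### 3.2 The Limit under a Non-Negative Exponent

In general, the infinite stack of layers determines only a distribution of outputs at each input.

> **Proposition 3 (Representation).** For every $\lambda$ there is a jointly measurable family $(\mu_x)_{x\in\mathbb R^d}$ of random probability measures, determined by $(\xi_t)_{t\le0}$, with two properties.
>
> *i)* Drawing independently from $\mu_{x_1},\dots,\mu_{x_M}$, for distinct $x_i$, produces a vector with the law of $(f_\infty(x_i))_{i\le M}$.
>
> *ii)* For every bounded continuous $\varphi$,
> $$\int_K\varphi(x,\tilde f_n(x))\,dx\longrightarrow\int_K\int\varphi(x,v)\,\mu_x(dv)\,dx\quad\text{in }L^2 .$$

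The proof is in Appendix D. To measure the statistical effect of $\mu_x$, let $\mathcal R$ be the infimum of $\mathbb E|f_\infty(x)-\hat f|^2$ over all predictors $\hat f$ that use noiseless values of $f_\infty$ at finitely many fixed inputs other than $x$.

> **Theorem 2 (Rough and Noisy Limits).** Fix $x\in\mathbb R^d$.
>
> *i)* If $\lambda>0$, then $\mu_x$ is almost surely atomless and $f_\infty$ has no jointly measurable version. Moreover, $\mathcal R=\mathbb E\,\mathrm{tr}\,\mathrm{Cov}(\mu_x)$ is positive, and $\mathcal R\ge4\lambda/\int\tau^2d\nu$.
>
> *ii)* If $\lambda=0$, then $\mu_x=\delta_{F(x)}$ almost surely, for a jointly measurable version $F$ of $f_\infty$. We have $\tilde f_n(x)\to F(x)$ in $L^2$ and $\mathcal R=0$. As $x'\to x$,
> $$\frac{\log|F(x')-F(x)|}{\log|x'-x|}\ \Longrightarrow\ \mathrm{Uniform}[0,1].$$
> In every version, the path is almost surely not Hölder continuous at $x$, of any positive order.

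The proof is in Appendix E. Theorems 1 and 2 together give

$$f_\infty\text{ has a }C^k\text{ version}\iff f_\infty\text{ has a locally Hölder version}\iff\lambda<0,$$
$$f_\infty\text{ has a jointly measurable version}\iff\mathcal R=0\iff\lambda\le0.$$

### 3.3 The Jacobian

We return to the pathology that motivated input connections. Fix $x$, let $J_n=Df_n(x)$, and let $s_1\ge s_2$ be its two largest singular values. Set
$$\lambda_2=\mathbb E\log|\Lambda g\wedge\Lambda g'|-\lambda,$$
where $|v\wedge v'|$ is the area of the parallelogram spanned by $v$ and $v'$. This area is less than $|v||v'|$ unless the vectors are orthogonal, so $\lambda_2<\lambda$.

> **Theorem 3 (Conditioning).** Let $m,d\ge2$.
>
> *i)* If $\lambda<0$, then $J_n$ converges in law to a matrix $J$ that almost surely has full rank. For every unit vector $e$, $\mathbb P(|Je|>t)\sim Ct^{-\kappa}$ with $C>0$, where $\kappa>0$ solves $\mathbb E|\Lambda g|^\kappa=1$.
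>
> *ii)* If $\lambda\ge0$, then $s_1\to\infty$ and $s_2/s_1\to0$ in probability. If $\lambda>0$, then for every $\epsilon>0$, with probability tending to one,
> $$s_2/s_1\le\exp\big(-(\lambda-\max(\lambda_2,0)-\epsilon)\,n\big).$$

The proof is in Appendix F. If $\Lambda$ is scaled so that $\lambda\uparrow0$, then $\kappa\downarrow0$. Near the threshold, the gradient of $F$ therefore has infinite mean although the paths are smooth. For this reason, Theorem 1 cannot be obtained from pointwise moments and Sobolev embedding.

## 4 Related Work

**Depth in Gaussian Processes.** Dunlop et al. (2018) study several DGP constructions as Markov chains in depth. For composition without input connections, Kozdoba and Mannor (2026) identify the SE collapse threshold and prove that a non-Gaussian limit exists beyond it. Their threshold is $\lambda=0$ in our notation. Lemma E.1 *ii)* is that two-point statement, and we include a short proof for our kernels. Perlino et al. (2026) prove non-collapse in a framework of general directed acyclic graphs. We treat only chains, and determine the limit and its regularity. Poole et al. (2016) describe a related order-to-chaos transition at infinite width.

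**Random Dynamical Systems.** The measures $\mu_x$ are the statistical equilibria of Le Jan (1987), and their martingale construction is classical. Lemma B.1 *ii)* follows the synchronization argument of Flandoli, Gess and Scheutzow (2017). Stark (1999) studies the smoothness of invariant graphs, and Sturman and Stark (2000) pass from average to uniform growth rates on compact spaces. Proposition 2 is a result of the latter kind, with moment bounds, an unbounded state space and a continuum of inputs. The formulas for Gaussian Lyapunov exponents go back to Newman (1986). The tail in Theorem 3 is an application of Kesten (1973) and Goldie (1991).

## 5 Examples

Take the SE kernel with amplitude $\sigma$ and a common hidden lengthscale $w$. With $\Psi$ the digamma function,
$$\lambda=\log(\sigma/w)+\tfrac12\big(\log2+\Psi(m/2)\big).$$

**Unit Hyperparameters.** If $\sigma=w$, then $\lambda\approx0.058$ at $m=2$, and $\lambda$ increases with $m$. For every $m\ge2$, the limit is noisy, with $\mathcal R\ge4\lambda$, whatever the input lengthscales.

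**Variance-Preserving Scaling.** If $\sigma^2=w^2/m$, then $\mathbb E\zeta=1$, and the strict Jensen inequality gives $\lambda<0$. The limit is $C^\infty$ at every finite width. Its gradient has infinite variance, since $\kappa=2$. By contrast, the corresponding infinite-width kernel of Duvenaud et al. (2014), obtained by replacing $\zeta$ with $1$ in (3), has non-differentiable samples.

## 6 Conclusion and Open Questions

Input connections always give an infinite-depth limit in distribution. They give a differentiable function with a non-degenerate Jacobian exactly when the hidden dynamics are contracting, which is a regime in which the network would collapse without them. At the single value $\lambda=0$, we have excluded Hölder paths but have not decided whether the paths can be continuous with a weaker modulus. Our proofs also use stationarity of the kernel, so layers with identity mean functions remain to be treated.

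## A Proof of Proposition 1

Let $G_\tau(z)$ be the matrix with entries $e^{-\tau|z_i-z_j|^2/2}$. Given the current values $v=(v_i)$, the next values are centered Gaussian with covariance $\mathbf C(v)\otimes\Lambda\Lambda^\top$, where
$$\mathbf C(v)=\int G_\tau(v)\circ G_\tau(x)\,\nu(d\tau)$$
and $\circ$ is the entrywise product. Since the inputs are distinct, the smallest eigenvalue $a_\tau$ of $G_\tau(x)$ is positive. The Schur product theorem gives
$$G_\tau(v)\circ G_\tau(x)\succeq G_\tau(v)\circ(a_\tau I)=a_\tau I.$$
Hence $\mathbf C(v)\succeq aI$ with $a=\int a_\tau\,d\nu>0$. Also $\det\mathbf C(v)\le1$, by Hadamard's inequality.

The transition density is therefore at least $a^{Mm/2}$ times the density of $\mathcal N(0,aI\otimes\Lambda\Lambda^\top)$, for every $v$. Doeblin's theorem gives uniqueness and the rate. The stationary law is a mixture of the transition laws, so its density is positive. ∎

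## B Proof of Proposition 2

From here on, we use freely that the shifts of a function of the i.i.d. layers form a stationary ergodic sequence, also along the multiples of any fixed integer.

We first control the growth of the layers. Let
$$Z_t=\sup_{u\in\mathbb R^m,\ x\in K}\ \langle u\rangle^{-1/4}\Big(1+\sum_{j=0}^k\|D^j\xi_t(u,x)\|\Big).$$
The $Z_t$ are i.i.d. and at least $1$. By Fernique's theorem, the supremum of the bracket over a unit cube times $K$ has all moments. By stationarity, its law does not depend on the cube. Summing over cubes gives $\mathbb EZ_t^q\le C\sum_{z\in\mathbb Z^m}\langle z\rangle^{-q/4}<\infty$ for every $q>4m$.

Define
$$R_t=\exp\Big(1+\sum_{i\ge0}4^{-i}\log Z_{t-i}\Big),\qquad\mathcal B_t=\{u:\langle u\rangle\le R_t\}.$$
By Jensen's inequality, $R_t$ has all moments. Iterating $\langle\xi_t(u,x)\rangle\le Z_t\langle u\rangle^{1/4}$ gives, for $x\in K$,

$$\xi_t(\mathcal B_{t-1},x)\subset\mathcal B_t,\qquad\log\langle\Phi_{a,b}(u;x)\rangle\le\log R_b-1+4^{-(b-a)}\log\langle u\rangle.\tag{4}$$

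By the chain rule, $W_{a,b}(u,x)$ is submultiplicative along orbits. A single step satisfies $W_{t-1,t}(u,x)\le Z_t^2\langle u\rangle^{-1/2}$. Hence, for $a<b$,

$$W_{a,b}(u,x)\le\langle u\rangle^{-1/2}\prod_{t=a+1}^bZ_t^2.\tag{5}$$

The next lemma passes from one orbit to all orbits at one input, and then to a neighborhood of that input.

> **Lemma B.1.** Suppose $\lambda<0$ and fix $x_0\in K$.
>
> *i)* If $v$ is independent of $(\xi_t)_{t\ge1}$, then $N^{-1}\mathbb E\log\|D_u\Phi_{0,N}(v;x_0)\|\to\lambda$.
>
> *ii)* The set $\mathcal A_t=\bigcap_{n\ge0}\Phi_{t-n,t}(\mathcal B_{t-n};x_0)$ is almost surely a single point.
>
> *iii)* For every $\epsilon>0$ there are a neighborhood $O$ of $x_0$ in $K$ and an integer $T\ge1$ such that
> $$\mathbb E\log\sup_{u\in\mathbb R^m,\ x\in O}W_{0,T}(u,x)\le(\lambda+3\epsilon)T.$$

*Proof of i).* Given the past, the hidden-to-hidden Jacobian of the next layer has the law of $\Lambda G$, where $G$ has i.i.d. standard Gaussian entries. So these Jacobians $A_1,A_2,\dots$ are i.i.d. For a fixed unit vector $e$, the sequence $\log|A_N\cdots A_1e|$ is a random walk with steps distributed as $\log|\Lambda g|$. The operator norm of a matrix is within a factor $\sqrt m$ of its largest column norm. The $L^1$ law of large numbers, applied to the $m$ columns, gives the claim. ∎

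*Proof of ii).* By (4), $\mathcal A_t$ is a decreasing intersection of nonempty compact sets. It is therefore nonempty and compact, and $\xi_{t+1}(\mathcal A_t,x_0)=\mathcal A_{t+1}$.

Choose $N$ such that the expectation in *i)* is negative. Let $o_i=\Phi_{0,iN}(0;x_0)$ and
$$L_i=\sup_{|u-o_i|\le\delta}\|D_u\Phi_{iN,(i+1)N}(u;x_0)\|,\qquad i\ge0 .$$
The law of a layer is invariant under translations of $u$, so the $L_i$ are i.i.d. By (5) and monotone convergence, $\mathbb E\log L_0<0$ for a small enough $\delta>0$.

Thus $\prod_{i<j}L_i\to0$ almost surely. For some constant $H\ge1$, these products all stay below $H$ with positive probability. On that event, the mean value inequality and induction on $j$ show that every $|u|\le\delta/H$ satisfies
$$|\Phi_{0,jN}(u;x_0)-o_j|\le\frac\delta H\prod_{i<j}L_i\qquad\text{for all }j .$$

A centered Gaussian measure on a separable Banach space charges every ball around the origin. Conditioning on $(\xi_t)_{t\le-1}$, we find that $\sup_{\mathcal B_{-1}}|\xi_0(\cdot,x_0)|\le\delta/H$ with positive probability. This event places $\mathcal A_0$ in the ball of radius $\delta/H$, and it is independent of the $L_i$.

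Consequently $\operatorname{diam}\mathcal A_{jN}\to0$ with positive probability. A stationary ergodic sequence can do this only if it vanishes almost surely. ∎

*Proof of iii).* Write $\mathcal A_0=\{v\}$. Both $v$ and $\Phi_{0,N}(v;x_0)$ have law $\gamma$, so the weights cancel in $\mathbb E\log W_{0,N}(v,x_0)$. By *i)*, we can fix $N$ such that this expectation is at most $(\lambda+\epsilon)N$.

For $n\ge1$, let $O_n=\{x\in K:|x-x_0|\le1/n\}$ and
$$Y_t=\sup\big\{W_{t,t+N}(u,x):\ x\in O_n,\ u\in\Phi_{t-n,t}(\mathcal B_{t-n};x)\big\}.$$
For $t=0$, the supremum is over a compact set of pairs $(u,x)$. By *ii)*, this set decreases to $\{(v,x_0)\}$ as $n\to\infty$. Hence $Y_0\downarrow W_{0,N}(v,x_0)$. By (5) and monotone convergence, we can fix $n$ such that $\log Y_0$ is integrable with mean at most $(\lambda+2\epsilon)N$. Set $O=O_n$.

Choose $c>0$ with $2\mathbb E\log Z_0-c/2\le\lambda$. Let $T$ be a large multiple of $N$ and let $x\in O$. There are two cases.

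- If $\langle u\rangle>e^{cT}$, then (5) gives
$$\log W_{0,T}(u,x)\le-cT/2+2\sum_{t=1}^T\log Z_t .$$
- If $\langle u\rangle\le e^{cT}$, then (4) puts the orbit of $u$ in $\mathcal B_t$ for all $t\ge\log_4(cT)$. Let $i_0$ be the least integer with $i_0N\ge n+\log_4(cT)$. Submultiplicativity gives
$$\log W_{0,T}(u,x)\le2\sum_{t=1}^{i_0N}\log Z_t+\sum_{i_0\le i<T/N}\log Y_{iN}.$$

Neither bound depends on $(u,x)$. Since $i_0=O(\log T)$, the ergodic theorem shows that each bound, divided by $T$, converges in $L^1$ to a constant that is at most $\lambda+2\epsilon$. The same holds for their maximum, so any large enough $T$ works. ∎

*Proof of Proposition 2.* Take $O$ and $T$ from Lemma B.1 *iii)*, and let $W^O_{a,b}$ be the supremum of $W_{a,b}(u,x)$ over $\mathbb R^m\times O$. By (5), $W^O_{0,T}$ has all positive moments. Thus $\|W^O_{0,T}\|_p\to\exp(\mathbb E\log W^O_{0,T})$ as $p\downarrow0$, and $\|W^O_{0,T}\|_p\le e^{(\lambda+4\epsilon)T}$ for small $p$.

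The variables $W^O_{a,b}$ are submultiplicative, and they are independent over disjoint blocks of layers. Splitting into blocks of length $T$ and bounding the remainder by (5), we get $\|W^O_{0,n}\|_p\le Ce^{(\lambda+4\epsilon)n}$. Cover $K$ by finitely many such neighborhoods and take the smallest $p$. Since $\epsilon$ is arbitrary, the proposition follows. ∎

## C Proof of Theorem 1

*Proof of i).* We may assume $\lambda+\epsilon<0$.

**Uniform convergence.** Let $b=\sup_K\langle f_0\rangle$. For $a\le-n$ and $x\in K$, (4) places both $f_0(x)$ and $f_{a,-n}(x)$ in the ball $\{\langle u\rangle\le bR_{-n}\}$. On this ball, $\|D_u\Phi_{-n,0}\|\le bR_{-n}W_{-n,0}$. Hence

$$\sup_{a\le-n}\ \sup_K|f_{a,0}-f_{-n,0}|\le2b^2R_{-n}^2W_{-n,0}.\tag{6}$$

The variables $R_{-n}$ and $W_{-n,0}$ are independent. By Proposition 2, the right side has $\|\cdot\|_p$ at most $Ce^{(\lambda+\epsilon)n}$, and so it tends to zero almost surely. Thus $\tilde f_n$ converges uniformly on $K$ to a limit $F$, with the stated moment bound.

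The same estimate compares two initial functions, so $F$ does not depend on $f_0$. By Proposition 1, $F$ is a version of $f_\infty$. Shifting time gives a stationary sequence $F_t=\lim_{a\to-\infty}f_{a,t}$, with $F_0=F$ and
$$F_t(x)=\xi_t(F_{t-1}(x),x).$$
Each $F_t$ depends only on the layers up to time $t$.

**Derivatives.** We prove by induction on $j\le k$ that $f_{a,t}$ converges almost surely in $C^j(K)$ as $a\to-\infty$, and that $\sup_{a\le t}\|f_{a,t}\|_{C^j(K)}$ has a finite moment of some positive order. The case $j=0$ follows from (4) and (6). Assume the claim for $j-1$, and set $M_t=1+\sup_{a\le t}\|f_{a,t}\|_{C^{j-1}(K)}$.

For a multi-index $\alpha$ of order $j$ and $t>a$, the chain rule gives
$$\partial^\alpha f_{a,t}=D_u\xi_t(f_{a,t-1},x)\,\partial^\alpha f_{a,t-1}+P_{a,t}.$$
Here $P_{a,t}$ is linear in the derivatives of $\xi_t$ of order at most $j$, evaluated at $(f_{a,t-1}(x),x)$. It is a polynomial of degree at most $j$ in the derivatives of $f_{a,t-1}$ of orders $1,\dots,j-1$. Setting $P_{a,a}=\partial^\alpha f_0$ and iterating,
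$$\partial^\alpha f_{a,0}=\sum_{t=a}^0D_u\Phi_{t,0}(f_{a,t};x)\,P_{a,t}.$$

Uniformly in $a$ and $x\in K$, the $t$-th term is bounded by $CW_{t,0}M_tZ_tM_{t-1}^{j+1}$. The sequence $M_tZ_tM_{t-1}^{j+1}$ is stationary and has a finite moment of some positive order. Its $t$-th element is independent of $W_{t,0}$. By Proposition 2, the sum of these bounds over $t\le0$ has a finite $p$-th moment for small $p\le1$.

For each fixed $t$, the $t$-th term converges uniformly on $K$ as $a\to-\infty$, by the induction hypothesis. Dominated convergence completes the induction.

**Exact rate.** Fix $x\in K$. The variable $|\tilde f_n(x)-F(x)|^2$ has the law of $Q_n$ in (3) with $h=0$, started from $Q_0=|f_0(x)-\Lambda g|^2>0$. Since $Q_n\le Q_0\zeta_1\cdots\zeta_n\to0$, we have $\psi(Q_n)/Q_n\to1$. Taking logarithms in (3) gives $n^{-1}\log Q_n\to2\lambda$. This is the lower bound on $E_n$. The upper bound follows from Markov's inequality. ∎

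*Proof of ii).* Condition on $F_{-1}$. Then $F=\Lambda\eta_0\circ y$, where $y(x)=(F_{-1}(x),x)$ is a fixed injective $C^k$ map.

Each coordinate of $\eta_0\circ y$ is a centered Gaussian element of $C(K)$, so its support is a closed subspace. If this subspace were proper, some nonzero signed measure $\beta$ on $K$ would annihilate it, and we would have
$$\iint\rho(|y(x)-y(x')|^2)\,\beta(dx)\beta(dx')=0 .$$
The kernel has an everywhere positive spectral density, so this forces the Fourier transform of $y_*\beta$ to vanish. That is impossible, because $y$ is injective. The coordinates are independent and $\Lambda$ is invertible, so $F$ has full support.

For the second claim we use Bulinskaya's lemma (Azaïs and Wschebor, 2009, Proposition 6.11). It states that a $C^1$ random field from an open subset of $\mathbb R^q$ to $\mathbb R^m$, with $m>q$ and locally uniformly bounded one-point densities, almost surely has no zero. Apply it with $q=2d$ to
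$$(x,x')\mapsto F(x)-F(x')\ \text{ on }\{x\ne x'\},\qquad (x,e)\mapsto DF(x)e\ \text{ on }\{e\neq0\}.$$
These fields are conditionally Gaussian. Their covariances are at least $\psi(|x-x'|^2)\Lambda\Lambda^\top$ and $|e|^2\Lambda\Lambda^\top$ respectively, so the lemma applies. ∎

*Proof of iii).* Assumption 1 holds for every $k$ with $f_0=0$, so $F$ is $C^\infty$.

Each coordinate of an SE field can be written as
$$\eta(y)=e^{-y\cdot y/2}\sum_\alpha g_\alpha\, y^\alpha/\sqrt{\alpha!},$$
with i.i.d. standard Gaussian $g_\alpha$. This series defines an entire function on $\mathbb C^{m+d}$. For complex $y$, it satisfies $\mathbb E\,\eta(y)^2=1$ and $\mathbb E|\eta(y)|^2=e^{2|\mathrm{Im}\,y|^2}$. Therefore

$$\mathrm{Var}\big(\mathrm{Im}\,\eta(y)\big)=\tfrac12\big(e^{2|\mathrm{Im}\,y|^2}-1\big)\ge|\mathrm{Im}\,y|^4.\tag{7}$$

Fix $x$ and a unit vector $e$. Let $r_t\in[0,\infty]$ be the radius of convergence of the Taylor series of $z\mapsto F_t(x+ze)$ at $0$. Composition with an entire function cannot decrease this radius, so $r_{t+1}\ge r_t$. A monotone stationary ergodic sequence is almost surely equal to a constant, which we call $r$.

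Suppose $r>0$. Fix a purely imaginary $z$ with $0<|z|<r$, and let $V_t$ be the sum of the series at $z$. Then $(V_t)$ is stationary and $V_{t+1}=\xi_{t+1}(V_t,x+ze)$, with $\xi_{t+1}$ independent of the past. By (7), $I_t=|\mathrm{Im}\,V_t|^2$ satisfies
$$I_{t+1}\ge\zeta_{t+1}(I_t+|z|^2)^2,$$
with i.i.d. $\zeta_t$ distributed as in (3).

With positive probability, $\zeta_1\ge4|z|^{-4}$ and $\zeta_{t+1}\ge2^{-t}$ for all $t\ge1$. On this event, induction gives $I_t\ge2^{t+1}$ for all $t\ge1$, which contradicts stationarity. Hence $r=0$. Applying this to every rational $x$ proves the claim. ∎

## D Proof of Proposition 3

Let $\mu^n_x$ be the image of $\gamma$ under $\Phi_{-n,0}(\cdot\,;x)$. For every $u$, the vector $\xi_{-n}(u,x)$ has law $\gamma$. Hence $\mu_x^n(\varphi)$ is a bounded martingale in $n$ for every bounded measurable $\varphi$.

Using a countable dense family in $C_0(\mathbb R^m)$, we see that $\mu_x^n$ converges vaguely, almost surely. The limit $\mu_x$ has mean $\gamma$. It is therefore a probability measure, and the convergence is weak. Setting $\mu_x=\gamma$ wherever weak convergence fails gives a jointly measurable family.

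*i)* The measure $\mathbb E[\mu^n_{x_1}\otimes\dots\otimes\mu^n_{x_M}]$ is the law at depth $n$ of the $M$-input chain started from $\gamma^{\otimes M}$. Let $n\to\infty$ and apply Proposition 1.

*ii)* Put $\Delta_n(x)=\varphi(x,\tilde f_n(x))-\mu^n_x(\varphi(x,\cdot))$. For $x\ne x'$, expand $\mathbb E[\Delta_n(x)\Delta_n(x')]$ into four terms. Each is the expectation of the same bounded function of the two-input chain at depth $n$, and only the initial laws differ. By Proposition 1, the four terms cancel in the limit.

Bounded convergence then gives $\int_K\Delta_n\to0$ in $L^2$. It also allows us to replace $\mu^n_x$ by $\mu_x$. ∎

## E Proof of Theorem 2

Let $\phi_i(q)=\zeta_i\psi(q+h^2)$ and $Q^{n}(h)=\phi_1\circ\dots\circ\phi_n(\infty)$. The maps $\phi_i$ are increasing, so $Q^n(h)$ decreases to a limit $Q(h)\le2\zeta_1$. Carrying out this construction at every time gives a stationary ergodic solution $(Q_t)$ of (3), with marginal law that of $Q(h)$.

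> **Lemma E.1.**
>
> *i)* Let $V\sim\mu_x$ and $V'\sim\mu_{x'}$ be conditionally independent, where $x=x'$ is allowed. Then $|V-V'|^2$ has the law of $Q(|x-x'|)$. Moreover, $Q(h)\downarrow Q(0)$ as $h\downarrow0$.
>
> *ii)* If $\lambda\le0$, then $Q(0)=0$ almost surely. If $\lambda>0$, then $Q(0)>0$ almost surely and $2\lambda=\mathbb E\log\big[Q(0)/\psi(Q(0))\big]$.
>
> *iii)* If $\lambda=0$, then $\log Q(h)/\log h^2\Rightarrow\mathrm{Uniform}[0,1]$ as $h\downarrow0$.

*Proof of i).* The squared distance between two independent draws from $\gamma$ has the law of $2\zeta=\zeta\psi(\infty)$. By (3), draws from $\mu^n_x$ and $\mu^n_{x'}$ therefore have squared distance distributed as $Q^{n+1}(|x-x'|)$. Let $n\to\infty$. Finally, $Q$ is an infimum of continuous nondecreasing functions of $h$, so it is nondecreasing and right-continuous. ∎

*Proof of ii).* Take $h=0$. The event $\{Q_t>0\}$ does not depend on $t$, so it has probability $0$ or $1$. If it has probability $1$, then
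$$\frac{\log Q_n-\log Q_0}n=\frac1n\sum_{t=1}^n\log\zeta_t-\frac1n\sum_{t=0}^{n-1}\log\frac{Q_t}{\psi(Q_t)} .$$
The left side tends to $0$ in probability. The ergodic theorem gives the stated identity, which forces $\lambda>0$.

Conversely, suppose $\lambda>0$. For small $\theta>0$, we have $\mathbb E\zeta^{-\theta}<1$. Choose $b>1$ with $b\,\mathbb E\zeta^{-\theta}<1$. Since $\psi$ is increasing and $\psi'(0)=1$, there is a constant $C$ with $\psi(q)^{-\theta}\le bq^{-\theta}+C$ for all $q>0$. Thus
$$\mathbb E\,Q^{n+1}(0)^{-\theta}\le\mathbb E\zeta^{-\theta}\,\big(b\,\mathbb E\,Q^n(0)^{-\theta}+C\big),$$
and these moments stay bounded. Monotone convergence gives $\mathbb E\,Q(0)^{-\theta}<\infty$, so $Q(0)>0$ almost surely. ∎

*Proof of iii).* Let $\ell=\log(1/h^2)$, and let $[z]_a^b$ be the projection of $z$ onto $[a,b]$. Fix $0<\delta<y<1-\delta$. Assumption 1 gives $r-Cr^{1+\epsilon_0}\le\psi(r)\le\min(r,2)$. Hence there is $c>0$ such that, for small $h$ and all $q>0$,

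$$[\log q]_{-\ell}^{-\delta\ell}-e^{-c\ell}\ \le\ \log\psi(q+h^2)\ \le\ [\log q]_{-(1-\delta)\ell}^{1}+e^{-c\ell}.\tag{8}$$

For the lower bound, the projection of $q$ onto $[h^2,e^{-\delta\ell}]$ is at most $q+h^2$. For the upper bound, $q+h^2\le(1+e^{-\delta\ell})\max(q,e^{-(1-\delta)\ell})$.

Let $S_j=\sum_{i=0}^{j-1}\log\zeta_{-i}$. This is a centered random walk with finite positive variance. Define
$$z_j^{\pm}=-y\ell-S_j\pm je^{-c\ell}.$$

Suppose $\log Q_{-j}>z_j^-$. By (3) and the upper bound in (8), $[\log Q_{-j-1}]_{-(1-\delta)\ell}^1>z_{j+1}^-$. So $z^-_{j+1}<1$, and either $z^-_{j+1}<-(1-\delta)\ell$ or $\log Q_{-j-1}>z_{j+1}^-$. By induction, on the event $\{\log Q_0>-y\ell\}$, the walk $z^-$ cannot first leave $[-(1-\delta)\ell,1)$ through the top.

Suppose instead that $z^+$ first leaves $[-\ell,-\delta\ell)$ through the bottom, at time $j$. Then $[\log Q_{-j}]_{-\ell}^{-\delta\ell}>z_j^+$. The lower bound in (8) gives $\log Q_{-i}>z_i^+$ successively for $i=j-1,\dots,0$. In particular, $\log Q_0>-y\ell$.

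The drift $je^{-c\ell}$ is negligible on the time scale $\ell^2$. Donsker's theorem and the exit probabilities of Brownian motion now give
$$\frac{y-\delta}{1-\delta}\le\liminf_{h\downarrow0}\mathbb P(\log Q_0>-y\ell)\le\limsup_{h\downarrow0}\mathbb P(\log Q_0>-y\ell)\le\frac y{1-\delta}.$$
Let $\delta\downarrow0$. ∎

*Proof of Theorem 2.* We first compute $\mathcal R$, for any $\lambda$. In the representation of Proposition 3, the value at $x$ is conditionally independent of the other values given the layers. Hence
$$\mathcal R\ge\mathbb E\,\mathrm{tr}\,\mathrm{Cov}(\mu_x)=\tfrac12\mathbb EQ(0).$$
Conversely, predict by the average of the values at $M$ distinct inputs $x_i\neq x$ within distance $h$ of $x$. The risk of this predictor is
$$\frac1M\sum_i\mathbb EQ(|x-x_i|)-\frac1{2M^2}\sum_{i\ne j}\mathbb EQ(|x_i-x_j|)\ \le\ \mathbb EQ(h)-\frac{M-1}{2M}\,\mathbb EQ(0).$$
Letting $h\downarrow0$ and $M\to\infty$ shows that $\mathcal R=\frac12\mathbb EQ(0)$.

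*i)* Let $\lambda>0$. By Lemma E.1, two independent draws from $\mu_x$ differ almost surely. So $\mu_x$ is atomless and $\mathcal R>0$.

For the explicit bound, use $(1-e^{-s})/s\ge e^{-s/2}$ and Jensen's inequality for the probability measure $\tau\,\nu(d\tau)$:
$$\frac{\psi(r)}r\ge\int e^{-\tau r/4}\,\tau\,\nu(d\tau)\ge\exp\Big(-\frac r4\int\tau^2d\nu\Big).$$
Lemma E.1 *ii)* then gives $2\lambda\le\frac14\mathbb EQ(0)\int\tau^2d\nu$, which is the claim.

Suppose $f$ were a jointly measurable version. Then $\mathbb E\int_{|x|\le2}|f|^2<\infty$. Continuity of translations in $L^2$ and dominated convergence would give
$$\mathbb E\int_{|x|\le1}|f(x+z)-f(x)|^2dx\to0\qquad\text{as }z\to0.$$
But for $z\ne0$, the integrand has expectation $\mathbb EQ(|z|)\ge\mathbb EQ(0)>0$. This is a contradiction.

*ii)* Let $\lambda=0$. By Lemma E.1, $\mathcal R=0$ and $\mu_x$ is almost surely a point mass. Let $F(x)$ be its location, and set $F(x)=0$ when $\mu_x$ is not a point mass. Then $F$ is a jointly measurable version of $f_\infty$. Since the layers are continuous, its time shifts satisfy $F_t(x)=\xi_t(F_{t-1}(x),x)$ almost surely, for each $x$.

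By (3) and monotonicity, $\mathbb E|\tilde f_n(x)-F(x)|^2\le\mathbb EQ^n(0)\to0$. The uniform limit law is Lemma E.1 *iii)*.

Finally, fix a sequence $x_j\to x$ with $x_j\neq x$. Let $H_t$ be the supremum of those $\alpha\in(0,1]$ for which $|F_t(x_j)-F_t(x)|=O(|x_j-x|^\alpha)$, with $H_t=0$ if there are none. Layers are locally Lipschitz, so $H_{t+1}\ge H_t$. By stationarity and ergodicity, $H_t$ almost surely equals a constant $H$.

If $H>0$, then $\log|F(x_j)-F(x)|/\log|x_j-x|$ exceeds $H/2$ for all large $j$, almost surely. This contradicts the uniform limit law, so $H=0$. The event $\{H_0=0\}$ involves only countably many inputs, so the conclusion holds in every version. ∎

## F Proof of Theorem 3

The chain rule gives $J_t=A_tJ_{t-1}+B_t$. As in Lemma B.1 *i)*, the pairs $(A_t,B_t)$ are i.i.d. They have the law of $(\Lambda G,\Lambda G')$, where $G$ and $G'$ are independent standard Gaussian matrices of sizes $m\times m$ and $m\times d$. Reversing the order of the layers, $J_n$ has the law of
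$$\hat J_n=\sum_{j=1}^nA_1\cdots A_{j-1}B_j+A_1\cdots A_nJ_0 .$$
For a unit vector $e$, the sequence $T_t=|J_te|^2$ has the law of the chain

$$T_{t+1}=\zeta_{t+1}(T_t+1).\tag{9}$$

*Proof of i).* Convergence in law follows from Theorem 1. The limit has the law of $AJ'+B$ with $B$ independent of $(A,J')$. It therefore has a density, and so has full rank almost surely.

The function $p\mapsto\log\mathbb E|\Lambda g|^p$ is strictly convex, vanishes at $0$ with slope $\lambda<0$, and tends to infinity. Hence it has a unique positive zero $\kappa$.

We now use the Kesten–Goldie theorem. Let $\zeta,b>0$ be random variables such that $\log\zeta$ is non-arithmetic, $\mathbb E\zeta^\alpha=1$, $\mathbb E\zeta^\alpha\log^+\zeta<\infty$ and $\mathbb Eb^\alpha<\infty$. The theorem states that the solution of $T\overset d=\zeta T+b$, with $T$ independent of $(\zeta,b)$, satisfies $\mathbb P(T>t)\sim Ct^{-\alpha}$ with $C>0$. Apply it to (9) with $b=\zeta$ and $\alpha=\kappa/2$. ∎

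*Proof of ii).* We have $s_1^2\ge T_n$. By (9), $T_n$ stochastically dominates $\sum_{j=1}^n\zeta_1\cdots\zeta_j$. If $\lambda=0$, this sum diverges almost surely, because a centered random walk is recurrent. If $\lambda>0$, it gives $s_1\ge e^{(\lambda-\epsilon)n}$ with probability tending to one.

It remains to bound $s_2$. For orthonormal $v,v'$, the area $|Av\wedge Av'|$ has the law of $|\Lambda g\wedge\Lambda g'|$. Applying the argument of Lemma B.1 *i)* to $\wedge^2A$ shows that the two largest Lyapunov exponents are $\lambda$ and $\lambda_2$. The product $A_j^\top\cdots A_1^\top$ has the same exponents, because its singular values have the same law as those of $A_j\cdots A_1$.

By Oseledets' theorem, there is almost surely a hyperplane $V\subset\mathbb R^m$ on which $A_j^\top\cdots A_1^\top$ has norm $O(e^{(\lambda_2+\epsilon)j})$. Also $\|B_j\|=O(e^{\epsilon j})$ almost surely. The min-max principle gives
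$$s_2(\hat J_n)\le\max_{v\in V,\ |v|=1}|\hat J_n^\top v|\le C'\sum_{j=0}^ne^{(\lambda_2+2\epsilon)j},$$
with a random but almost surely finite $C'$.

If $\lambda=0$, then $\lambda_2<0$. Taking $\epsilon$ small shows that $s_2$ is tight, while $s_1\to\infty$ in probability. If $\lambda>0$, then $s_2\le e^{(\max(\lambda_2,0)+3\epsilon)n}$ with probability tending to one. Combining this with the lower bound on $s_1$ and renaming $\epsilon$ completes the proof. ∎
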